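# Stable Constraint Qualifications in Multiobjective Optimization: Exact Radius, Parametric Error Bounds and Local Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Haeser and Ramos found the weakest constraint qualification under which local weak Pareto points of problems with $r$ smooth objectives are weak Karush–Kuhn–Tucker (KKT) points. Their condition involves the tangent cone and can be lost under arbitrarily small changes of the data. For constraints with locally Lipschitz gradients, we compute its exact radius of stability under second-order perturbations. The same formula gives the radius of the weak KKT rule, and of the strong KKT rule at properly efficient points, for merely $C^1$ constraints, provided the objectives have locally Lipschitz gradients. We determine exactly the intermediate Hölder classes for which it holds.

Suppose further that the constraints are $C^2$ and that the number of variables exceeds the number of active constraints by at least $r-1$. Then the radius is twice the reciprocal of the modulus of a square-root error bound for continuous $(r-1)$-parameter families of points, taken uniformly over small affine perturbations. In this setting, the qualification is stable if and only if the feasible sets of all nearby systems stay locally nonempty and uniformly locally $(r-2)$-connected when the right-hand side is shifted.

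**Keywords** Multiobjective optimization · Constraint qualifications · Radius of stability · Error bounds · Local connectivity

**Mathematics Subject Classification** 90C29 · 90C31 · 90C46

## 1 Introduction

In a multiobjective optimization problem (MOP), several criteria are minimized over one feasible set, and solutions are understood in the sense of Pareto [1]. Candidates for solutions are usually found through the Karush–Kuhn–Tucker (KKT) conditions, whose necessity requires a constraint qualification (CQ).

For one objective, the weakest CQ is Guignard's [2]. It does not suffice for several objectives [3,4]. Haeser and Ramos [5, Theorem 4.1] found the weakest CQ under which local weak Pareto points of $r$ objectives are weak KKT points. We call it $\mathrm{CQ}_r$. Stein and Volk [6] obtained its counterparts for other notions of solution and of multiplier. These conditions concern one point of one exactly known system, and they are expressed through its tangent cone.

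Much more is known about the stronger Mangasarian–Fromovitz CQ (MFCQ). It corresponds to an error bound that survives perturbations [7] and, for compact feasible sets, to their topological stability [8]. Its distance to failure is the reciprocal of a regularity modulus [9]. Radii for the linear independence CQ are studied in [10].

Here we develop such a theory for $\mathrm{CQ}_r$ itself. The tool is a curvature modulus $\kappa_r$, defined for all $C^1$ constraints without reference to tangent cones or Hessians. There are two main results.

1. For $C^{1,1}$ constraints, the radius of stability of $\mathrm{CQ}_r$ is $(-\kappa_r)^+$ (Theorem 4.1). Thus $\kappa_r<0$ is the weakest stable CQ for weak KKT points. It is already necessary for linear objectives at sharp Pareto points, and it also gives strong KKT conditions at properly efficient points. The formula holds for these KKT rules with $C^{1,\alpha}$ constraints and $C^{1,\beta}$ objectives when $(1+\alpha)(1+\beta)>2$ or $(\alpha,\beta)\in\{(1,0),(0,1)\}$. It can fail for every other pair in $[0,1]^2$.

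2. For $C^2$ constraints, with at least $r-1$ more variables than active constraints, this radius equals $2/\mathrm{eb}_{r-1}$. Here $\mathrm{eb}_{r-1}$ is the modulus of an error bound for families with $r-1$ continuous parameters. The same number is the radius of a purely topological property of the feasible sets (Theorem 4.2). Roughly, one objective requires that nearby feasible points persist, two require that they can be joined by small paths, three require that small loops can be filled, and so on.

The closest earlier ideas come from the study of abnormal problems. For $C^2$ data, $\kappa_r<0$ is a lower bound on the negative index of certain Hessians. Bounds of this type give the Agrachev–Sarychev open mapping theorem [11, Chap. 20] and underlie Arutyunov's optimality conditions [12]. We claim no novelty for the index condition with one objective and $C^2$ data. Our use of penalty minimizers to produce subspaces of almost nonnegative curvature follows Arutyunov's method.

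Agrachev, Boarotto and Lerario [13] showed, in sub-Riemannian geometry, that certain singularities of infinite index do not obstruct homotopies. For $r\ge n$ and $C^2$ data, our condition is a variant of Gfrerer's second-order condition for metric subregularity [14]. Hamada, Hayano and Teramoto [15] decided the classical CQs in generic four-parameter families of constraints.

Section 2 fixes the notation and the notion of stability. Section 3 introduces the curvature modulus. Section 4 contains the main theorems and examples, and Sect. 5 concludes.

## 2 Preliminaries and Basic Assumptions

Vector norms are Euclidean and matrix norms are operator norms. We write $a^+:=\max\{0,a\}$, componentwise for vectors. The closed ball with center $x$ and radius $\delta$ is $B(x,\delta)$, and $P_S$ is the orthogonal projector onto a subspace $S$. The closed unit ball of $\mathbb R^q$ is $\mathbb B^q$; thus $\mathbb B^0$ is a point and $\partial\mathbb B^0=\emptyset$. For $0<\alpha\le1$, the class $C^{1,\alpha}$ consists of mappings with locally $\alpha$-Hölder Jacobian, and $C^{1,0}:=C^1$.

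We study the problem
$$
\text{minimize } f(x)=(f_1(x),\dots,f_r(x))\quad\text{subject to}\quad h(x)=0,\ g(x)\le0, \tag{1}
$$
where $f$ and the *system* $F:=(h,g):\mathbb R^n\to\mathbb R^m\times\mathbb R^p$ are at least $C^1$. The feasible set is $\Omega=\Omega_F$, and the constraint violation is
$$
\nu_F(x):=\|(h(x),g(x)^+)\|.
$$
Throughout, $\bar x\in\Omega$ and $A:=\{j:g_j(\bar x)=0\}$. For $J\subset\{1,\dots,p\}$, put $F_J:=(h,(g_j)_{j\in J})$. The same notation is used for other systems $G$. The tangent and linearized cones are
$$
\begin{aligned}
T(\bar x,\Omega)&:=\{d:\exists\, t_k\downarrow0,\ d^k\to d,\ \bar x+t_kd^k\in\Omega\},\\
L(\bar x,\Omega)&:=\{d:\nabla h(\bar x)d=0,\ \langle\nabla g_j(\bar x),d\rangle\le0\ \ (j\in A)\}.
\end{aligned}
$$
The first is always contained in the second, and Abadie's CQ says that they are equal.

**Definition 2.1** The point $\bar x$ is called

1. a *local weak Pareto point* if $\max_\ell(f_\ell(x)-f_\ell(\bar x))\ge0$ for all feasible $x$ near $\bar x$;
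2. locally *properly efficient*, in the sense of Geoffrion [16], if for some $M>0$ and all such $x$,
$$\max_\ell(f_\ell(\bar x)-f_\ell(x))\le M\max_\ell(f_\ell(x)-f_\ell(\bar x))^+;$$
3. a *sharp Pareto point* if $\max_\ell(f_\ell(x)-f_\ell(\bar x))\ge c\|x-\bar x\|$ for some $c>0$ and all such $x$.

Since $f$ is locally Lipschitz, each of these properties implies the preceding one.

**Definition 2.2** Suppose that $\nabla f(\bar x)^T\theta+\nabla h(\bar x)^T\lambda+\nabla g(\bar x)^T\mu=0$, where $\theta\ge0$, $\mu\ge0$ and $\mu_j=0$ for $j\notin A$. Then $\bar x$ is a *weak KKT point* if $\theta\ne0$, and a *strong KKT point* if every $\theta_\ell$ is positive.

The theorems of the alternative of Motzkin and Tucker [17] give the following.

**Lemma 2.1** *The point $\bar x$ is a weak KKT point iff no $d\in L(\bar x,\Omega)$ makes all components of $\nabla f(\bar x)d$ negative. It is a strong KKT point iff no $d\in L(\bar x,\Omega)$ satisfies $0\ne\nabla f(\bar x)d\le0$.*

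By [5, Theorem 3.1], the multiobjective normal cone $\widehat N(\bar x,\Omega;r)$ consists of the tuples $(v_\ell)_{\ell=1}^r$ with $\min_\ell\langle v_\ell,d\rangle\le0$ for all $d\in T(\bar x,\Omega)$.

**Theorem 2.1** (Haeser and Ramos [5, Theorem 4.1]) *The inclusion*
$$
L(\bar x,\Omega)\subset\{d:\min_\ell\langle v_\ell,d\rangle\le0\ \text{ for all }(v_\ell)\in\widehat N(\bar x,\Omega;r)\},
$$
*denoted by $\mathrm{CQ}_r$, holds iff $\bar x$ is a weak KKT point for every $C^1$ mapping $f:\mathbb R^n\to\mathbb R^r$ for which it is a local weak Pareto point.*

No finite number of derivatives at $\bar x$ decides $\mathrm{CQ}_r$ in general. At the origin, it holds for $g\equiv0$ and fails for $g(x)=\|x\|^{2k}$. This leads us to consider its stable part.

**Definition 2.3** For $\gamma\ge0$ and $\delta>0$, let $\mathcal E(\gamma,\delta)$ be the set of $C^2$ mappings $e:\mathbb R^n\to\mathbb R^{m+p}$ such that $\|e(\bar x)\|\le\delta$, $\|\nabla e(\bar x)\|\le\delta$, and $\nabla e$ is $\gamma$-Lipschitz.

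A property of pairs $(G,z)$, with $z\in\Omega_G$, is *$\gamma$-stable* at $(F,\bar x)$ if, for some $\delta>0$, it holds for all $G\in F+\mathcal E(\gamma,\delta)$ and all $z\in\Omega_G\cap B(\bar x,\delta)$. Its *radius* is the supremum of all such $\gamma>0$, or zero if there is none. The property is *stable* if its radius is positive.

The elements of $\mathcal E(0,\delta)$ are the small affine perturbations.

## 3 A Multiobjective Curvature Modulus

For a $C^1$ function $\varphi$ and a subspace $S\neq\{0\}$, put
$$
\sigma(\varphi,x,S):=\liminf_{w\to0,\ w\in S\setminus\{0\}}\frac{\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle}{\frac12\|w\|^2}\in[-\infty,\infty].
$$
For $J\subset A$, let $\Xi_J$ be the set of unit vectors $\xi=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ with $\mu_j=0$ for $j\notin J$. We also regard these as vectors of $\mathbb R^{m+|J|}$. Set
$$
s_J:=\max\{1,\ n+2-m-|J|-r\}.
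$$

**Definition 3.1** Let $\rho\ge0$. A triple $(J,\xi,S)$ is *$\rho$-singular* if $J\subset A$, $\xi\in\Xi_J$, $S$ is a subspace of dimension $s_J$, and
$$
\|\nabla F(\bar x)^T\xi\|\le\rho,\qquad\|\nabla F_J(\bar x)P_S\|\le\rho.
$$
Let $\kappa_r^\rho$ be the supremum of $\sigma(\langle\xi,F\rangle,x,S)$ over these triples and over $x\in B(\bar x,\rho)$, with $\sup\emptyset=-\infty$. The *$r$-multiobjective curvature modulus* is
$$
\kappa_r=\kappa_r(F,\bar x):=\inf_{\rho>0}\kappa_r^\rho.
$$

Under MFCQ, $\kappa_r=-\infty$. Passing to a smaller subspace does not decrease $\sigma$, so $\kappa_1\le\dots\le\kappa_n=\kappa_{n+1}=\cdots$. Some statements below use the dimension condition
$$
n\ge m+|A|+r-1. \tag{2}
$$

We first compute the modulus for $C^2$ data.

**Proposition 3.1** *Let $F$ be $C^2$, and put $H_\xi:=\nabla^2\langle\xi,F\rangle(\bar x)$. Then*
$$
\kappa_r=\max_{(J,\xi,S)\ 0\text{-singular}}\ \ \min_{w\in S,\ \|w\|=1}\langle H_\xi w,w\rangle, \tag{3}
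$$
*with $\max\emptyset=-\infty$. For fixed $J$ and $\xi$, the maximum over $S$ is the $s_J$-th largest eigenvalue of the form $H_\xi$ on $\ker\nabla F_J(\bar x)$. Under (2), it suffices to take $J=A$.*

*Proof* Here $\sigma$ is the least eigenvalue of the Hessian on $S$, which is continuous in $(\xi,x,S)$. The sets over which $\kappa_r^\rho$ is computed are compact and decrease to the set for $\rho=0$. This proves (3). The second claim is the Courant–Fischer formula.

Under (2), $s_J-s_A=|A\setminus J|$. So, if $(J,\xi,S)$ is $0$-singular, $S\cap\ker\nabla F_A(\bar x)$ contains a subspace of dimension $s_A$. Passing to this subspace does not decrease the minimum in (3). $\square$

We return to $C^1$ constraints and record two facts about perturbations.

**Lemma 3.1** *If $\gamma\ge0$ and $\kappa_r(F,\bar x)<-\gamma$, then the property $\kappa_r(G,z)<0$ is $\gamma$-stable at $(F,\bar x)$.*

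*Proof* Choose $\rho>0$ with $\kappa_r^\rho<-\gamma$. Let $\delta\le\rho/2$ be small, $G\in F+\mathcal E(\gamma,\delta)$ and $z\in\Omega_G\cap B(\bar x,\delta)$. Then the active set of $G$ at $z$ is contained in $A$, and $\|\nabla G(z)-\nabla F(\bar x)\|\le\rho/2$. Hence every $\rho/2$-singular triple of $(G,z)$ is $\rho$-singular for $(F,\bar x)$. Since $\sigma(\langle\xi,G\rangle,x,S)\le\sigma(\langle\xi,F\rangle,x,S)+\gamma$, we get $\kappa_r(G,z)\le\kappa_r^\rho+\gamma<0$. $\square$

**Lemma 3.2** *If $\rho>0$ and $(J,\xi,S)$ is $\rho$-singular, there is a matrix $D$ with $\|D-\nabla F_J(\bar x)\|\le3\rho$, $D^T\xi=0$, $S\subset\ker D$, and*
$$
\dim\ker D=\max\{s_J,\ n+1-m-|J|\}\le s_J+r-1.
$$

*Proof* The matrix $(I-\xi\xi^T)\nabla F_J(\bar x)P_{S^\perp}$ is within $2\rho$ of $\nabla F_J(\bar x)$. It belongs to the space of matrices that vanish on $S$ and have range in $\xi^\perp$. The matrices of rank $\min\{n-s_J,m+|J|-1\}$ are dense in that space. $\square$

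Call $(\alpha,\beta)\in[0,1]^2$ *admissible* if
$$
(1+\alpha)(1+\beta)>2\quad\text{or}\quad(\alpha,\beta)\in\{(1,0),(0,1)\}.
$$
A negative modulus need not make every linearized direction tangent to $\Omega$. The next theorem shows that their images are nevertheless tangent to $f(\Omega)$.

**Theorem 3.1** *Let $(\alpha,\beta)$ be admissible, $F\in C^{1,\alpha}$, $f\in C^{1,\beta}$, and $\kappa_r<0$. For every $d\in L(\bar x,\Omega)$ with $\nabla f(\bar x)d\ne0$, there are feasible points $x^k\to\bar x$ and numbers $t_k>0$ such that*
$$
\frac{f(x^k)-f(\bar x)}{t_k}\to\nabla f(\bar x)d.
$$

*Proof* Assume that $\bar x=0$. Put $V:=\nabla f(0)$, and scale $d$ so that $y:=Vd$ is a unit vector. Choose $\rho,\varepsilon>0$ with $\kappa_r^\rho<-2\varepsilon$. Fix $\eta\in(0,1)$ and, for $\tau>0$, define
$$
\psi(u):=\|u\|-(1+\eta)\langle y,u\rangle,\qquad\Psi(x):=\varepsilon\|x\|^2+\tau\psi(Vx).
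$$
The function $\psi$ is positively homogeneous, $\psi(y)=-\eta$, and $\psi(u)\ge-\eta\|u\|$.

Let $x_\tau$ minimize $\nu_F+\Psi$ on $B(0,\rho)$. Since $\nu_F(td)=o(t)$ as $t\downarrow0$, the minimum is negative. Thus
$$
\nu_F(x_\tau)+\varepsilon\|x_\tau\|^2<-\tau\psi(Vx_\tau)\le\tau\eta\|Vx_\tau\|. \tag{4}
$$
It follows that $Vx_\tau\ne0$, that $\psi(Vx_\tau)<0$, and that $x_\tau\to0$ as $\tau\downarrow0$.

We claim that $x_\tau$ is feasible for all small $\tau$. Otherwise, take a sequence $\tau\downarrow0$ along which $x:=x_\tau$ is infeasible and $J:=\{j:g_j(x)\ge0\}\subset A$ is constant. Put
$$
\xi:=F_J(x)/\|F_J(x)\|\in\Xi_J,\qquad\varphi:=\langle\xi,F\rangle.
$$
Near $x$ we have $\nu_F\le\|F_J\|$, with equality at $x$. So $x$ is a local minimizer of $\|F_J\|+\Psi$, and
$$
\nabla\varphi(x)=-\nabla\Psi(x)\to0. \tag{5}
$$
In particular, $\nabla F(0)^T\xi\to0$. We distinguish two cases.

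*Case 1: $s_J>1$.* The conditions $Vw\in\mathbb R\,Vx$ and $\nabla F_J(x)w\in\mathbb R\xi$ define a subspace of dimension at least $n-(r-1)-(m+|J|-1)=s_J$. Let $S$ be an $s_J$-dimensional subspace of it. On $S$ we have $\nabla F_J(x)w=\langle\nabla\varphi(x),w\rangle\xi$. Hence (5) gives $\|\nabla F_J(0)P_S\|\to0$.

For fixed $\tau$ and $w\to0$ in $S$, the component of $F_J(x+w)$ orthogonal to $\xi$ is $o(\|w\|)$. Since $\varphi(x)>0$,
$$
\|F_J(x+w)\|=\varphi(x+w)+o(\|w\|^2).
$$
By homogeneity, $\psi(V(x+w))$ is affine in small $w\in S$. Local minimality and (5) now give $\sigma(\varphi,x,S)\ge-2\varepsilon$.

*Case 2: $s_J=1$.* Take $S:=\mathbb Rx$. By (4), $\|F_J(x)\|/\|x\|\to0$. As $F_J(0)=0$, we again get $\|\nabla F_J(0)P_S\|\to0$.

Put $a:=\varphi(x)+\Psi(x)<0$ and $\chi(t):=\varphi(tx)+\Psi(tx)-ta$ for $t\in[0,1]$. Then $\chi(0)=\chi(1)=0$, and $\chi'(1)=-a>0$ by (5). So $\chi$ attains its minimum at some $t^*\in(0,1)$. Up to a linear term, $\chi(t)$ equals $\varphi(tx)+\varepsilon t^2\|x\|^2$. Therefore $\sigma(\varphi,t^*x,S)\ge-2\varepsilon$.

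In both cases $(J,\xi,S)$ is $\rho$-singular for small $\tau$, which contradicts $\kappa_r^\rho<-2\varepsilon$. This proves the claim.

Next we show that, as $\tau\downarrow0$,
$$
f(x_\tau)-f(0)-Vx_\tau=o(\|Vx_\tau\|). \tag{6}
$$
If $(\alpha,\beta)=(0,1)$, this holds because (4) gives $\|x_\tau\|^2=o(\|Vx_\tau\|)$.

Let $\alpha>0$. There is $C>0$ with $\nu_F(td)+\varepsilon\|td\|^2\le Ct^{1+\alpha}$ for small $t>0$. Compare $x_\tau$ with $td$ for $t=(\tau\eta/(2C))^{1/\alpha}$. This gives
$$
-\tau\eta\|Vx_\tau\|\le(\nu_F+\Psi)(x_\tau)\le-\tau\eta t/2.
$$
Hence $t\le2\|Vx_\tau\|$, so $\tau\eta=2Ct^\alpha=O(\|Vx_\tau\|^\alpha)$. By (4),
$$
\|x_\tau\|=O\big(\|Vx_\tau\|^{(1+\alpha)/2}\big).
$$
The left side of (6) is both $o(\|x_\tau\|)$ and $O(\|x_\tau\|^{1+\beta})$. The first estimate proves (6) if $\alpha=1$. The second proves it if $(1+\alpha)(1+\beta)>2$.

Finally, $\psi(Vx_\tau)<0$ implies that $Vx_\tau/\|Vx_\tau\|$ is within $\sqrt{2\eta}$ of $y$. Let $\eta_k\downarrow0$ and choose $\tau_k$ small enough for each $\eta_k$. Then $x^k:=x_{\tau_k}$ and $t_k:=\|Vx^k\|$ have the required properties. $\square$

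## 4 On Stable Constraint Qualifications for Multiobjective Optimization

We first compute the radius of the KKT rules. We then express it through error bounds and through the topology of the feasible sets.

### 4.1 The Radius for Weak and Strong KKT Points

The following lemma supplies test objectives.

**Lemma 4.1** *Let $K:=\ker\nabla F_A(\bar x)$, and let $S\subset K$ be a nonzero subspace such that $\dim K\le\dim S+r-1$ and $S\cap T(\bar x,\Omega)=\{0\}$. Then there is a linear $f:\mathbb R^n\to\mathbb R^r$ for which $\bar x$ is a sharp Pareto point but not a weak KKT point.*

*Proof* Let $b_1,\dots,b_q$ be a basis of $K\cap S^\perp$, so that $q\le r-1$. Put $b_{q+1}:=-\sum_{\ell\le q}b_\ell$, and $b_\ell:=0$ for $q+1<\ell\le r$. Then $\max_\ell\langle b_\ell,u\rangle\ge0$, with equality only if $u\perp K\cap S^\perp$.

Put $c:=-\sum_{j\in A}\nabla g_j(\bar x)$. On $L(\bar x,\Omega)$ we have $\langle c,u\rangle\ge0$, with equality only on $K$. Hence $\max_\ell\langle b_\ell+c,u\rangle$ is positive on $L(\bar x,\Omega)\setminus S$. By compactness, there is $\eta>0$ such that it is at least $2\eta\|u\|$ on $T(\bar x,\Omega)$.

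Take a unit vector $d\in S$ and set $f_\ell(x):=\langle b_\ell+c-\eta d,x\rangle$. Then $\max_\ell f_\ell(u)\ge\eta\|u\|$ on $T(\bar x,\Omega)$. By the definition of the tangent cone, $\bar x$ is a sharp Pareto point with constant $\eta/2$. However, $d\in L(\bar x,\Omega)$ and $f_\ell(d)=-\eta$ for all $\ell$. Lemma 2.1 completes the proof. $\square$

**Theorem 4.1** *Let $(\alpha,\beta)$ be admissible and $F\in C^{1,\alpha}$. Each of the following properties of $(G,z)$, in which $f$ has $r$ components, has radius $(-\kappa_r(F,\bar x))^+$ at $(F,\bar x)$.*

*(a) For every $f\in C^{1,\beta}$, if $z$ is a local weak Pareto point, then it is a weak KKT point.*

*(b) For every $f\in C^{1,\beta}$, if $z$ is locally properly efficient, then it is a strong KKT point.*

*(c) For every linear $f$, if $z$ is a sharp Pareto point, then it is a weak KKT point.*

*The radii are unchanged if only polynomial perturbations of degree at most two are allowed. In particular, for $F\in C^{1,1}$, the radius of $\mathrm{CQ}_r$ is $(-\kappa_r)^+$.*

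*Proof* Let $0<\gamma<-\kappa_r$. To show that (a) and (b) are $\gamma$-stable, it suffices by Lemma 3.1 to prove them when $\kappa_r(G,z)<0$.

If $z$ is not a weak KKT point, Lemma 2.1 and Theorem 3.1 give feasible points $x^k\to z$ at which all objectives are strictly smaller than at $z$. This proves (a).

If $z$ is not a strong KKT point, they give feasible $x^k\to z$ with $(f(x^k)-f(z))/t_k\to y$, where $0\ne y\le0$. Dividing the inequality of proper efficiency by $t_k$ and passing to the limit would give $0<\max_\ell(-y_\ell)\le0$. This proves (b).

Each of (a) and (b) implies (c). It remains to show that (c) is not $\gamma$-stable when $\gamma>(-\kappa_r)^+$, even for quadratic perturbations.

Choose $\gamma'\in(0,\gamma)$ with $\kappa_r>-\gamma'$. For every $\rho>0$, there are a $\rho$-singular triple $(J,\xi,S)$ and a point $x\in B(\bar x,\rho)$ such that $\varphi:=\langle\xi,F\rangle$ satisfies $\sigma(\varphi,x,S)>-\gamma'$. Hence, for some $\rho'\in(0,\rho]$, the function
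$$
\omega(w):=\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle+\tfrac{\gamma'}2\|w\|^2
$$
is positive at all nonzero points of $S\cap B(0,\rho')$.

To obtain information off $S$, we use a penalization familiar from the theory of viscosity solutions [18]. Minimize $\omega(w)+M\|P_{S^\perp}w\|^2$ on $B(0,\rho')$. As $M\to\infty$, every cluster point of the minimizers lies in $S$ and satisfies $\omega\le0$, so it is zero. Thus, for some $M$, there is an interior minimizer $w^*$. At $z:=x+w^*\in B(\bar x,2\rho)$ we obtain, for all small $w\in\mathbb R^n$,
$$
\varphi(z+w)-\varphi(z)-\langle\nabla\varphi(z),w\rangle\ge-\tfrac{\gamma'}2\|w\|^2-M\|P_{S^\perp}w\|^2. \tag{7}
$$

Take $D$ from Lemma 3.2. Define a system $G$ by
$$
G_J(z+w):=F_J(z+w)-F_J(z)+(D-\nabla F_J(z))w+\tfrac\gamma2\|w\|^2\xi,
$$
and by replacing $g_j$ with $g_j-g_j(z)^+-\rho$ for $j\notin J$. The difference $G-F$ has degree at most two. For any given $\delta>0$ and all small $\rho$, it belongs to $\mathcal E(\gamma,\delta)$, and $z\in B(\bar x,\delta)$.

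The point $z$ is feasible for $G$, its active set is $J$, and $\nabla G_J(z)=D$. If $z+w\in\Omega_G$ and $w$ is small, then (7) and $D^T\xi=0$ give
$$
0\ge\langle\xi,G(z+w)\rangle\ge\tfrac{\gamma-\gamma'}2\|w\|^2-M\|P_{S^\perp}w\|^2.
$$
Therefore $S\cap T(z,\Omega_G)=\{0\}$. By Lemma 4.1, (c) fails for $(G,z)$.

The last assertion is the case $(\alpha,\beta)=(1,0)$, together with Theorem 2.1. $\square$

**Remark 4.1** For every $C^1$ system, Abadie's CQ has radius $(-\kappa_n)^+$. Indeed, Abadie's CQ implies (c), and Theorem 3.1 with $f(x)=x$ shows that $\kappa_n<0$ implies Abadie's CQ.

**Example 4.1** (*Admissibility cannot be relaxed*) If $(\alpha,\beta)\in[0,1]^2$ is not admissible, there are $\alpha',\beta'\in(0,1)$ with $\alpha'\ge\alpha$, $\beta'\ge\beta$ and $(1+\alpha')(1+\beta')=2$. For $(u,t)\in\mathbb R^r\times\mathbb R$, consider
$$
g(u,t):=|t|^{1+\alpha'}-\|u\|^2,\qquad f_\ell(u,t):=t+\|u\|^{1+\beta'}\quad(\ell=1,\dots,r)
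$$
at the origin. Here $s_{\{1\}}=2$, and every two-dimensional subspace contains a nonzero vector with $t=0$. Thus $\kappa_r\le-2$.

Feasible points satisfy $|t|\le\|u\|^{1+\beta'}$, so the origin minimizes every $f_\ell$. It is not a weak KKT point, since $\nabla g(0)=0$ and $\nabla f_\ell(0)=(0,1)$. So (a) fails. For $C^{1,1}$ objectives, Theorem 4.1 shows that (a) holds stably for this same constraint, although $g$ has no Hessian at the origin.

### 4.2 Error Bounds with Parameters and Local Connectivity

An ordinary error bound moves one almost feasible point into the feasible set. We now ask to move a continuous family of points in a continuous way.

**Definition 4.1** The *$q$-parameter error bound modulus* $\mathrm{eb}_q(F,\bar x)$ is the infimum of the numbers $C>0$ for which there is $\delta>0$ with the following property. For every $G\in F+\mathcal E(0,\delta)$ and every continuous $\phi:\mathbb B^q\to B(\bar x,\delta)$, there is a continuous $\psi:\mathbb B^q\to\Omega_G$ that agrees with $\phi$ wherever $\phi$ is feasible for $G$ and satisfies
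$$
\|\psi-\phi\|_\infty^2\le C\,\|\nu_G\circ\phi\|_\infty.
$$
We set $\inf\emptyset=\infty$.

Composing with a coordinate projection shows that the same property then holds on $\mathbb B^j$ for all $j\le q$.

**Definition 4.2** A system $G$ has the *$q$-filling property* at $z\in\Omega_G$ if for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\|b\|\le\delta$ and $0\le j\le q$, each continuous map
$$
\partial\mathbb B^j\to\Omega_{G+b}\cap B(z,\delta)
$$
extends to a continuous map $\mathbb B^j\to\Omega_{G+b}\cap B(z,\varepsilon)$.

For $j=0$, this says that $\Omega_{G+b}\cap B(z,\varepsilon)\ne\emptyset$. The remaining conditions express the equi-local $(q-1)$-connectedness of the sets $\Omega_{G+b}$, in the sense of Michael [19], localized at $b=0$ and $z$.

The number $r-1$ of parameters enters through a standard general position argument.

**Lemma 4.2** *Let $Z\subset\mathbb R^{r-1}$ be compact, and let $W:Z\to\mathbb R^{n\times n}$ be continuous with rank at least $r$ everywhere. The maps $a\in C(Z,\mathbb R^n)$ such that $W(t)a(t)\ne0$ for all $t$ are dense in $C(Z,\mathbb R^n)$.*

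*Proof* Cover $Z$ by finitely many compact subsets $Z_i$, on each of which a fixed $r\times r$ submatrix $W_i$ is invertible. The set of $a$ with $Wa\ne0$ throughout $Z_i$ is open, so it suffices to prove that it is dense.

Given $a$, let $b:Z_i\to\mathbb R^r$ consist of the entries of $Wa$ in the rows of $W_i$. Approximate $b$ by a polynomial map, whose image has measure zero in $\mathbb R^r$. Subtracting a suitable small constant gives a nowhere vanishing $b'$ close to $b$. Add $W_i^{-1}(b'-b)$ to the entries of $a$ indexed by the columns of $W_i$, and extend this small correction to $Z$ by Tietze's theorem. $\square$

**Proposition 4.1** *Let $F$ be $C^2$ and let (2) hold. If $c_0>0$ and $\kappa_r<-2c_0$, then $\mathrm{eb}_{r-1}(F,\bar x)\le1/c_0$.*

*Proof* If $m+|A|=0$, all nearby points are feasible and the claim is trivial. Otherwise, $n\ge r$ by (2).

Fix $\theta,\rho_0>0$ with $\kappa_r^{\rho_0}<-2c_0-4\theta$. Choose a small $\rho\in(0,\rho_0]$ with $16c_0\rho\le\rho_0$, and then a small $\delta>0$, such that every $G\in F+\mathcal E(0,\delta)$ has the following properties. On $B(\bar x,2\rho)$, the inequality constraints outside $A$ are negative and $\|\nabla G-\nabla F(\bar x)\|\le\rho_0/2$. Moreover,
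$$
\delta+\Big(\max_{B(\bar x,\delta)}\nu_G/c_0\Big)^{1/2}<\rho. \tag{8}
$$
Fix such a $G$ and write $\nu:=\nu_G$. Note that $G$ and $F$ have the same second derivatives.

*Step 1: a uniform descent estimate.* Fix $\eta>0$. Consider the compact set of all $(x,y,c)$ with $x,y\in B(\bar x,\rho)$, $\nu(x)\ge\eta/4$ and $c\in[0,c_0]$. Writing $G=(\tilde h,\tilde g)$, put
$$
\begin{aligned}
\Phi&:=\nu+c\|\cdot-y\|^2, & \xi&:=(\tilde h(x),\tilde g(x)^+)/\nu(x)\in\Xi_A,\\
v&:=\nabla G(x)^T\xi+2c(x-y), & Q&:=(I-\xi\xi^T)\nabla G_A(x),
\end{aligned}
$$
$$
H:=\nabla^2\langle\xi,F\rangle(x)+Q^TQ/\nu(x)+2cI,
$$
where $\xi$ is held fixed in the differentiation. Both $v$ and $H$ are continuous in $(x,y,c)$.

On $B(\bar x,2\rho)$, $\nu$ is the distance from $G_A$ to $\{0\}^m\times\mathbb R^{|A|}_-$. This cone contains $G_A(x)-\nu(x)\xi$. Hence, for small $d$,
$$
\nu(x+d)\le\|\nu(x)\xi+G_A(x+d)-G_A(x)\|.
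$$
Taylor expansion gives, uniformly on our compact set,
$$
\Phi(x+d)\le\Phi(x)+\langle v,d\rangle+\tfrac12\langle Hd,d\rangle+o(\|d\|^2). \tag{9}
$$

If $\|v\|\le\rho_0/4$, then $H$ has at least $r$ eigenvalues below $-4\theta$. Otherwise, $H+4\theta I$ is positive semidefinite on a subspace of dimension $n-r+1$. Since $\operatorname{rank}Q\le m+|A|-1$, the intersection of that subspace with $\ker Q$ contains a subspace $S$ of dimension $s_A$. We have
$$
\|\nabla G_A(x)P_S\|\le\|\nabla G(x)^T\xi\|\le\|v\|+4c_0\rho\le\rho_0/2.
$$
Thus $(A,\xi,S)$ is $\rho_0$-singular, while $\sigma(\langle\xi,F\rangle,x,S)\ge-2c_0-4\theta$. This contradicts the choice of $\rho_0$.

Since $H$ is bounded, there is therefore a constant $M>0$ such that
$$
\widehat H:=H-2M\|v\|^2I
$$
has at least $r$ eigenvalues below $-4\theta$ for all $(x,y,c)$.

We use a curvilinear step as in [20]. By (9), there is $\tau_0\in(0,1]$, independent of $(x,y,c)$, with the following property. If $\|w\|=1$, $\langle\widehat Hw,w\rangle\le-4\theta$ and $0\le\tau\le\tau_0$, then $x':=x+\tau w-M\tau^2v$ satisfies
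$$
\Phi(x')\le\Phi(x)+\tau\langle v,w\rangle-\theta\tau^2,\qquad\nu(x')\le\nu(x)+\eta/2. \tag{10}
$$

*Step 2: reducing the violation of a family.* For a continuous $\phi:\mathbb B^{r-1}\to\mathbb R^n$, put $R(\phi):=(\|\nu\circ\phi\|_\infty/c_0)^{1/2}$. Suppose that
$$
\|\phi-\bar x\|_\infty+R(\phi)<\rho. \tag{11}
$$
We claim that, for every $\omega>0$, there is a continuous $\phi'$ that agrees with $\phi$ wherever $\phi$ is feasible and satisfies
$$
\|\phi'-\phi\|_\infty\le R(\phi)+\omega,\qquad R(\phi')\le\omega. \tag{12}
$$

We may assume that $R:=R(\phi)>0$. Let $\eta>0$ be small and $c\in[\sqrt\eta,c_0]$. Call a continuous map $x(\cdot)$ on $\mathbb B^{r-1}$ a *$c$-map* if it agrees with $\phi$ wherever $\phi$ is feasible and
$$
\nu(x(t))+c\big(\|x(t)-\phi(t)\|^2-R^2\big)<\eta\quad\text{for all }t. \tag{13}
$$
Every $c$-map satisfies $\|x-\phi\|_\infty^2<R^2+\sqrt\eta$, and every $\sqrt\eta$-map satisfies $\nu\circ x<\eta+\sqrt\eta R^2$. So we can fix $\eta$ such that all $c$-maps take values in $B(\bar x,\rho)$ and every $\sqrt\eta$-map satisfies (12).

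Take $M$ and $\tau_0$ from Step 1 for this $\eta$. The map $\phi$ is a $c_0$-map. It therefore suffices to construct, from any $c$-map $x(\cdot)$, a $c'$-map with
$$
c':=\max\{\sqrt\eta,\ c-\theta\tau_0^2/R^2\}.
$$

On the compact set $Z:=\{t:\nu(x(t))\ge\eta/4\}$, evaluate $v$ and $\widehat H$ at $(x(t),\phi(t),c)$. Let $W(t)$ be the positive part of the symmetric matrix $-\widehat H(t)-4\theta I$. It is continuous, positive semidefinite and of rank at least $r$. Given $\varepsilon>0$, Lemma 4.2 provides a continuous $a$ with $\|a+v\|_\infty\le\varepsilon$ and $Wa\ne0$ on $Z$. The continuous unit field $w:=Wa/\|Wa\|$ satisfies
$$
\langle\widehat Hw,w\rangle\le-4\theta,\qquad\langle v,w\rangle\le\varepsilon-\langle a,w\rangle\le\varepsilon.
$$

Choose a continuous $\tau(t)\in[0,\tau_0]$ that equals $0$ where $\nu(x(t))\le\eta/4$ and equals $\tau_0$ where $\nu(x(t))\ge\eta/2$. Put $x':=x+\tau w-M\tau^2v$ on $Z$, and $x':=x$ elsewhere. This map is continuous and leaves feasible values unchanged. Take $\varepsilon$ smaller than the minimum slack in (13). Then $x'$ is a $c$-map by (10).

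It remains to check (13) for $x'$ and $c'$.

- If $\nu(x(t))\ge\eta/2$, the left side of (13) for $x'$ and $c$ is below $\eta-\theta\tau_0^2$. Replacing $c$ with $c'$ increases it by at most $(c-c')R^2\le\theta\tau_0^2$.
- If $\nu(x(t))<\eta/2$, then $\nu(x'(t))<\eta$. So $x'(t)$ satisfies (13) with coefficient $0$ and with coefficient $c$, hence also with $c'$.

This proves the claim.

*Step 3: passing to the limit.* Let $\phi_0:\mathbb B^{r-1}\to B(\bar x,\delta)$ be continuous. It satisfies (11) by (8). If $R(\phi_0)=0$, take $\psi=\phi_0$. Otherwise, apply Step 2 repeatedly, with positive numbers $\omega_k$ of small sum $\Sigma$. The resulting maps satisfy
$$
\|\phi_k-\phi_0\|_\infty+R(\phi_k)\le R(\phi_0)+2\Sigma,
$$
so (11) persists. By (12), they converge uniformly to a feasible map $\psi$. It agrees with $\phi_0$ wherever $\phi_0$ is feasible, and $\|\psi-\phi_0\|_\infty\le R(\phi_0)+2\Sigma$. As $\Sigma$ can be arbitrarily small, every $C>1/c_0$ is allowed in Definition 4.1. $\square$

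The next lemma gives the obstruction needed for the converse.

**Lemma 4.3** *Let $G$ be a $C^2$ system for which $\bar x$ is feasible with active set $A$. Let $\xi=(\lambda,\mu)\in\Xi_A$ satisfy $\mu_j>0$ for all $j\in A$, and suppose that $\nabla G_A(\bar x)$ has range $\xi^\perp$. Put $H:=\nabla^2\langle\xi,G\rangle(\bar x)$. Suppose that $K:=\ker\nabla G_A(\bar x)$ is an orthogonal sum $K_-\oplus K_+$, where $H$ is negative definite on $K_-$ and, for some $\gamma\ge0$, $H+\gamma I$ is positive definite on $K_+$. Let $q:=\dim K_-$.*

*Then there are $\varepsilon>0$ and, for small $c>0$, continuous maps $\phi_c:\mathbb B^q\to\mathbb R^n$ such that:*

*(i) $\phi_c\to\bar x$ uniformly as $c\downarrow0$, $\nu_{G+c\xi}\circ\phi_c\le c$, and $\phi_c(\partial\mathbb B^q)\subset\Omega_{G+c\xi}$;*

*(ii) every continuous $\psi:\mathbb B^q\to\Omega_{G+c\xi}\cap B(\bar x,\varepsilon)$ that agrees with $\phi_c$ on $\partial\mathbb B^q$ satisfies $\gamma\|\psi-\phi_c\|_\infty^2\ge2c$.*

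*Proof* Assume that $\bar x=0$ and put $\varphi:=\langle\xi,G\rangle$. Then $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Apply the implicit function theorem to $(I-\xi\xi^T)G_A$. It gives a $C^2$ map $\zeta$ from a neighborhood of $0$ in $K$ to $K^\perp$, with $\zeta(0)=0$ and $\nabla\zeta(0)=0$, such that
$$
G_A(u+\zeta(u))=\varphi(u+\zeta(u))\,\xi.
$$
On $K_-$, the function $\omega(u):=\varphi(u+\zeta(u))$ is strictly concave near $0$, where it has maximum value $0$. For small $c$, its local superlevel set $U_c:=\{\omega\ge-c\}$ is a compact convex neighborhood of $0$ in $K_-$, with $\omega=-c$ on its relative boundary. Identify $U_c$ with $\mathbb B^q$ and put $\phi_c(u):=u+\zeta(u)$. Since $G_A(\phi_c(u))+c\xi=(\omega(u)+c)\xi$, (i) follows.

Now let $x\in\Omega_{G+c\xi}$ be near $0$, with $P_{K_-}x=0$. The vector $y:=G_A(x)+c\xi$ belongs to $\{0\}^m\times\mathbb R_-^{|A|}$, so
$$
0\le-\langle\xi,y\rangle=-\varphi(x)-c.
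$$
As $\varphi(x)=O(\|x\|^2)$ and $\mu_j>0$ on $A$, both $c$ and $y$ are $O(\|x\|^2)$, with constants independent of $c$. Hence $\nabla G_A(0)x=O(\|x\|^2)$. With $u:=P_{K_+}x$, this gives $x=u+O(\|x\|^2)$. Consequently, there is $\varepsilon>0$, independent of $c$, such that for $\|x\|\le\varepsilon$,
$$
c\le-\varphi(x)=-\tfrac12\langle Hu,u\rangle+o(\|u\|^2)\le\tfrac\gamma2\|u\|^2. \tag{14}
$$

Let $\psi$ be as in (ii). The map $P_{K_-}\psi:U_c\to K_-$ is the identity on the boundary. By Brouwer's theorem it vanishes at some $t$; this is trivial if $q=0$. Apply (14) to $x=\psi(t)$. Since $P_{K_+}\phi_c(t)=0$, we have $\|u\|\le\|\psi(t)-\phi_c(t)\|$, which proves (ii). $\square$

**Theorem 4.2** *Let $F$ be $C^2$ and $n\ge m+|A|+r-1$. At $(F,\bar x)$, the condition $\mathrm{CQ}_r$ and the $(r-1)$-filling property have the same radius, equal to*
$$
\frac{2}{\mathrm{eb}_{r-1}(F,\bar x)},
$$
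*where $2/0=\infty$ and $2/\infty=0$. In particular, the following statements are equivalent:*

*(a) $\mathrm{CQ}_r$ is stable;*

*(b) $\mathrm{eb}_{r-1}(F,\bar x)<\infty$;*

*(c) the $(r-1)$-filling property is stable.*

*Proof* By Theorem 4.1, the radius of $\mathrm{CQ}_r$ is $\gamma^*:=(-\kappa_r)^+$. Proposition 4.1 gives $\mathrm{eb}_{r-1}\le2/\gamma^*$.

Let $0<\gamma<\gamma^*$. The pairs $(G,z)$ in the proof of Lemma 3.1 satisfy $\kappa_r(G,z)<0$. They also satisfy (2), since their active sets are contained in $A$. By Proposition 4.1, $\mathrm{eb}_{r-1}(G,z)<\infty$.

Take $\|b\|\le\delta$, $j\le r-1$, and a continuous map $\partial\mathbb B^j\to\Omega_{G+b}\cap B(z,\delta)$. Extend it to a continuous map $\mathbb B^j\to B(z,\delta)$. The violation of $G+b$ on this ball is $O(\delta)$. For small $\delta$, the error bound gives a feasible extension within distance $O(\sqrt\delta)$ of $z$. So the filling property is $\gamma$-stable.

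Conversely, let $\gamma>\gamma^*$ and $\delta>0$. By Proposition 3.1, there is a $0$-singular triple $(A,\xi,S)$ such that $H_\xi+\gamma I$ is positive definite on $S$. Perturb $\xi$ slightly within $\Xi_A$ so that $\mu_j>0$ for all $j\in A$. We can do so while keeping this definiteness and keeping the triple $\delta/3$-singular.

Lemma 3.2 then gives a system $G=F+E(\cdot-\bar x)$ with $\|E\|\le\delta$ such that $\nabla G_A(\bar x)$ has range $\xi^\perp$. Its kernel $K$ contains $S$ and has dimension $s_A+r-1$.

Choose $\gamma'\in(0,\gamma)$ such that $H_\xi+\gamma'I$ is positive definite on $S$ and nondegenerate on $K$. Let $K_-$ and $K_+$ be the negative and positive spectral subspaces of this form on $K$. Since $K_-\cap S=\{0\}$, we have $\dim K_-\le r-1$. We apply Lemma 4.3 twice.

First apply it to $G$, with constant $\gamma'$. If $C$ and $\delta$ satisfy Definition 4.1, then for small $c$ the error bound for $G+c\xi$ gives a map $\psi$ as in (ii) with $\|\psi-\phi_c\|_\infty^2\le Cc$. Hence $\gamma'C\ge2$. Since $\delta$ was arbitrary, $\mathrm{eb}_{r-1}\ge2/\gamma$.

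Next apply it, with constant $0$, to
$$
G':=G+\tfrac{\gamma'}2\|\cdot-\bar x\|^2\xi\in F+\mathcal E(\gamma,\delta).
$$
Now (ii) says that the boundary values of $\phi_c$ have no feasible extension in $B(\bar x,\varepsilon)$. Thus $G'$ lacks the $(r-1)$-filling property at $\bar x$, and this property is not $\gamma$-stable.

Letting $\gamma\downarrow\gamma^*$ completes the proof. $\square$

At the simplest degenerate points, these criteria decide $\mathrm{CQ}_r$ itself.

**Corollary 4.1** *In the setting of Theorem 4.2, suppose that $\nabla F_A(\bar x)$ has rank $m+|A|-1$, and that $H_\xi$ is nondegenerate on its kernel $K$ for every $\xi\in\Xi_A$ with $\nabla F(\bar x)^T\xi=0$. Then $\mathrm{CQ}_r$ at $\bar x$ is equivalent to each of (a), (b) and (c).*

*Proof* Stability of $\mathrm{CQ}_r$ implies $\mathrm{CQ}_r$. If it is not stable, Proposition 3.1 and nondegeneracy give a $0$-singular triple $(A,\xi,S)$ with $H_\xi$ positive definite on $S$. Since $\langle\xi,F\rangle\le0$ on $\Omega$, every tangent vector $u$ satisfies $\langle H_\xi u,u\rangle\le0$. Thus $S\cap T(\bar x,\Omega)=\{0\}$. As $\dim K=s_A+r-1$, Lemma 4.1 and Theorem 2.1 show that $\mathrm{CQ}_r$ fails. $\square$

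**Example 4.2** (*Stability does not imply Abadie's CQ*) Consider the constraint $X^TY=0$, with $X,Y\in\mathbb R^{q\times a}$, at the origin. Here $n=2qa$ and $m=a^2$. All constraint gradients vanish, so the linearized cone is $\mathbb R^n$. The tangent cone is $\Omega\ne\mathbb R^n$, and Abadie's CQ fails.

A multiplier is an $a\times a$ matrix of Frobenius norm one. The eigenvalues of its Hessian are its singular values and their negatives, each repeated $q$ times. If $r\le q-a^2+1$, the eigenvalue in Proposition 3.1 is the $(a^2+r-1)$-th smallest, which is minus the largest singular value. Hence $\mathrm{CQ}_r$ has radius $1/\sqrt a$, and $\mathrm{eb}_{r-1}=2\sqrt a$. For larger $r$, a multiplier of rank one shows that the radius is zero.

**Example 4.3** (*The dimension condition cannot be weakened*) Let $r\ge2$, $n=r-1$ and $g(x):=-\|x\|^2$, so that (2) fails by one at the origin. Then $\kappa_r=-2$, and $\mathrm{CQ}_r$ has radius $2$. However, the sphere $\|x\|^2=c$ cannot be filled in the shifted feasible set $\{x:\|x\|^2\ge c\}$. So the $(r-1)$-filling property fails.

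## 5 Conclusions

We computed the exact radius of stability of the Haeser–Ramos qualification for $C^{1,1}$ constraints, and of the associated weak and strong KKT rules for all admissible Hölder classes. For $C^2$ constraints satisfying (2), the number of objectives has a geometric meaning. The qualification is stable for $r$ objectives exactly when feasibility can be restored continuously along families with $r-1$ parameters, with a square-root bound that is uniform over small affine perturbations.

Two questions remain open. If both the constraints and the objectives are only $C^1$, then $\kappa_r<0$ is still necessary for the stability of $\mathrm{CQ}_r$, by Theorem 4.1(c). Example 4.1 shows that it is not sufficient, and we have no exact criterion for that case. Also, the proof of Proposition 4.1 uses continuity of the Hessians, and we do not know whether Theorem 4.2 extends to $C^{1,1}$ constraints.
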